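# The Capacity of Over-the-Air Majority Vote with Many Devices: One Vote per Channel Use at Every Fixed SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *one-bit broadband digital aggregation* (OBDA), $K$ devices transmit uncoded gradient signs, and an edge server obtains one majority vote per real channel use. A vote is a single bit, whereas the channel carries on the order of $\log K$ bits per use, so coding could conceivably be much faster. We determine the limit as $K\to\infty$ over all block codes of all lengths, without feedback. The gradient entries are assumed independent, identically distributed, zero-mean and strictly sub-Gaussian, which covers fair votes and Gaussian gradients. The fraction of wrongly decoded signs is required to vanish. At every fixed per-device *signal-to-noise ratio* (SNR), the capacity is exactly one vote per channel use, so OBDA achieves it. The same holds under known fading with almost surely nonzero gains of finite second moment. If the SNR tends to infinity, however slowly, and $\log\mathrm{SNR}/\log K\to\alpha<\infty$, the capacity jumps to $2+\alpha$. When the total SNR has a finite positive limit, OBDA attains the smallest limiting error probability of any code with the same bandwidth. The main tool is a dimension-free bound on the entropy growth of sums of independent random vectors.

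## I. Introduction

In *federated edge learning* (FEEL), devices repeatedly send high-dimensional gradients to a server that needs only their aggregate. Over-the-air aggregation lets the wireless channel perform the addition. Zhu, Du, Gündüz and Huang [1] gave a digital version, OBDA, by combining this idea with signSGD [2]. Each device sends the signs of its gradient as uncoded binary symbols, and the server takes the sign of each received symbol. Their analysis shows that the effects of channel noise and fading disappear as the number of devices grows.

The remaining cost is one real channel use per model parameter. This paper asks whether any code can reduce that cost.

### A. Limits of Over-the-Air Aggregation

For Gaussian sources and squared error, uncoded transmission is optimal in certain networks that have exactly one channel use per source symbol [3], [4]. These results do not determine how few channel uses suffice.

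Lee, Barnes and Özgür [5] showed that analog schemes for several estimation problems are optimal within a logarithmic factor. Jha, Mayekar and Tyagi [6] found that digital schemes beat analog ones for single-client optimization at high SNR. Jha [7] treated many clients and packed several coordinates into one symbol, leaving a gap logarithmic in $K$ between the upper and lower bounds.

The usual converse bounds the total information in the received signal. At per-device SNR $\rho$, it allows as many as $\frac12\log_2(1+K\rho)$ votes per channel use. It therefore cannot decide whether the latency could keep falling as more devices join.

### B. Contributions and Organization

We determine the capacity of over-the-air voting in the many-device limit, for independent zero-mean gradient entries and without feedback. Section II gives the precise assumptions. The encoders may be nonlinear and different from one another, and the block length may be arbitrarily large compared with $K$.

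- **Fixed SNR:** The capacity is exactly one vote per real channel use, for every value of the SNR. It is unchanged by the fading of Section V, where truncated channel inversion achieves it.
- **Growing SNR:** If $\rho\to\infty$ and $\log\rho/\log K\to\alpha<\infty$, the capacity is $2+\alpha$. We also find the limiting error probability at every rate above capacity.
- **Vanishing SNR:** If $\rho\to0$ and $K\rho\to\infty$, the capacity is one, and we again find the error probability at every rate. If $K\rho$ has a finite positive limit, no code improves on the limiting error probability of OBDA at its own rate.

The main difficulty is the converse at fixed SNR. For a fixed block length, the central limit theorem makes the received signal look Gaussian at a coarse scale. It gives no control of long codes, or of fine structure at the scale of the noise, and the second result shows that such structure can carry extra votes.

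We handle this by revealing a small amount of information about each codeword. After this, multiplying the number of transmitting devices by $L$ raises the entropy of the received signal by at most $\frac12\log L+O(1)$ per channel use, uniformly in the block length (Lemma 2). Each vote that is computed accurately requires $\frac12\log L$ of that growth.

The idea of simplifying a distribution by revealing a little information comes from entropy-efficient measure decompositions and stochastic localization [8], [9]. Score projections are standard in entropic central limit theorems [10], and the entropy growth of repeated convolutions in fixed dimension is studied in [11]. Our layered scheme combines amplitude packing, as in [7], with Diophantine separation, as in real interference alignment [12].

*Organization:* Section II gives the models and Section III the coding schemes. Sections IV and V state the results for additive white Gaussian noise (AWGN) and fading channels. Section VI concludes, and the proofs are in the Appendix. Logarithms are natural unless marked otherwise.

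## II. Gradient and Communication Models

### A. Gradient Model

Device $k\in\{1,\dots,K\}$ holds a vector $g_k\in\mathbb R^q$. The server wants the signs of the entries of $s=\sum_k g_k$.

**Assumption 1 (Independent entries).** The entries $g_{k,i}$ are independent and follow a fixed law with mean zero and variance one. This law satisfies $\mathbb E e^{\lambda g_{k,i}}\le e^{\lambda^2/2}$ for all real $\lambda$.

Fair $\pm1$ entries give the majority vote of OBDA, and Gaussian entries model unquantized gradients. Zero mean describes a stationary point of the loss, where the votes are closest. A scheme with a guarantee for arbitrary local gradients must handle this case, so our converses apply to such schemes too.

### B. Communication Model

Over $n$ real channel uses, the server receives

$$y=\sum_{k=1}^K x_k+z,\qquad z\sim\mathcal N(0,\rho^{-1}I_n),\qquad \frac1K\sum_{k=1}^K\mathbb E\|x_k\|^2\le n. \tag{1}$$

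A complex symbol counts as two real channel uses. The per-device SNR is $\rho$ and the total SNR is $K\rho$.

**Assumption 2 (No feedback).** Each codeword $x_k\in\mathbb R^n$ is a function of $g_k$ and private randomness.

The server maps $y$ to a decision $v\in\{\pm1\}^q$, with error probability

$$P^{\sf err}=\frac1q\sum_{i=1}^q\mathbb P[v_is_i<0].$$

Let $P^*(K,\rho,R)$ be the infimum of $P^{\sf err}$ over all codes and all sizes $(q,n)$ with $q\ge Rn$. For a sequence $\rho=\rho_K$, the *voting capacity* is the supremum of the rates $R$ for which $P^*\to0$ as $K\to\infty$. The infimum over block lengths is taken before the limit in $K$.

## III. Uncoded and Layered Aggregation: System Design

### A. Transmitter Design

Each device first computes $u_k=Ug_k$, where the $d\times q$ matrix $U$ has orthonormal rows. In *uncoded aggregation*, $d\le n$ and the device sends $u_k$ padded with zeros. For binary entries and $U=I$, this is OBDA.

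*Layered aggregation* allows $d\le d_1+n$, where $d_1\ge n$. Pad $u_k$ with zeros and split it into $u_k'\in\mathbb R^{d_1}$ and $u_k''\in\mathbb R^n$. Let $a_k\in\mathbb Z^{d_1}$ be the entrywise rounding of $u_k'/\eta$. The device sends

$$x_k=c\Big(\eta\,G(a_k-\mathbb Ea_k)+\frac{\Lambda}{\sqrt{K\rho}}\,u_k''\Big). \tag{2}$$

Here $\eta$ is small and $\Lambda$ is large. The constant $c>0$ enforces the power constraint whenever $\eta\le1$ and $\Lambda^2\le K\rho$. The $n\times d_1$ matrix $G$ satisfies

$$\|Gm\|\ge c_G\|m\|^{-(d_1-n)/n}\qquad\text{for all } m\in\mathbb Z^{d_1}\setminus\{0\}, \tag{3}$$

with $c_G>0$.

To construct $G$, take an integral basis of a totally real number field of degree $d_1$. Let $Gm$ list the first $n$ embeddings of the algebraic integer with coordinates $m$. The product of all $d_1$ embeddings is a nonzero integer, and each embedding is $O(\|m\|)$. This gives (3).

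### B. Receiver Design

The receiver forms an estimate $\hat u$ of $\sum_ku_k=Us$ and outputs $v={\sf sign}(U^T\hat u)$. In uncoded aggregation, $\hat u$ is read directly from $y$.

In layered aggregation, the receiver finds the point $\hat m\in\mathbb Z^{d_1}-K\mathbb Ea_1$ of norm at most $\Lambda\sqrt K$ that minimizes $\|y-c\eta G\hat m\|$. The two parts of $\hat u$ are then

$$\eta\hat m\qquad\text{and}\qquad\frac{\sqrt{K\rho}}{c\Lambda}\,(y-c\eta G\hat m).$$

**Remark 1 (Why a second layer fits).** The first layer must be decoded exactly, which requires resolving the contribution of a single device. The second layer only needs an error that is small compared with its whole sum. It can therefore be scaled down by $\sqrt K$ and placed between the points of the first layer.

## IV. Capacity Analysis over AWGN Channels

Assumptions 1 and 2 hold throughout, and all limits are taken as $K\to\infty$.

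### A. Capacity at Fixed SNR

**Theorem 1.** For every fixed $\rho>0$, the voting capacity is one. More precisely,

$$\lim P^*(K,\rho,R)=0\quad\text{if }R\le1,\qquad\liminf P^*(K,\rho,R)>0\quad\text{if }R>1.$$

Uncoded aggregation achieves the capacity.

*Proof:* See Appendix A. ∎

**Remark 2 (Gradient averaging).** An estimate of $s$ with mean squared error $o(K)$ per coordinate has a vanishing fraction of wrong signs. Hence accurate averaging also cannot be performed at a rate above one.

### B. Error Probability at Growing and Vanishing SNR

Two centered jointly Gaussian variables with correlation $\sqrt r$ have different signs with probability

$${\sf e}(r)=\frac1\pi\arccos\sqrt r,\qquad0\le r\le1.$$

Let $\bar{\sf e}$ be the lower convex envelope of ${\sf e}$, extended by zero for $r\ge1$. It is continuous, convex and nonincreasing. Explicitly, let $\theta_0\in(0,\pi/2)$ solve $\tan\theta_0=2\theta_0$. Then $\bar{\sf e}={\sf e}$ up to $r=\cos^2\theta_0\approx0.155$, and $\bar{\sf e}$ is linear from there to $\bar{\sf e}(1)=0$.

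**Theorem 2.** Suppose that one of the following holds.

1. $\rho\to0$ and $K\rho\to\infty$. In this case put $C^*=1$.
2. $\rho\to\infty$ and $\log\rho/\log K\to\alpha\in[0,\infty)$. In this case put $C^*=2+\alpha$.

Then, for every $R>0$,

$$\lim P^*(K,\rho,R)=\bar{\sf e}(C^*/R).$$

In particular, the voting capacity is $C^*$.

*Proof:* See Appendix C. ∎

**Remark 3 (Effect of the second layer at finite SNR).** For binary entries, let each device send $g_{k,1}+ag_{k,2}/\sqrt K$, normalized to unit power. The server rounds to the nearest possible first tally and takes the sign of the remainder as the second vote. The central limit theorem gives

$$\limsup P^*(K,\rho,2)\le\frac1{2\pi}\arctan\frac1{a\sqrt\rho}+\Phi\Big(-\frac1{\sqrt{a^2+1/\rho}}\Big),$$

where $\Phi$ is the standard normal distribution function. At 20 dB with $a=0.35$, this is below $0.05$, whereas $\bar{\sf e}(1/2)\approx0.22$. Fine structure thus helps substantially at fixed SNR. By Theorem 1, it can never make the error vanish at a rate above one.

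**Theorem 3.** If $K\rho\to\gamma\in(0,\infty)$ and $0<R\le1$, then

$$\lim P^*(K,\rho,R)=\frac1\pi\arctan\sqrt{R/\gamma}.$$

For binary entries and $R=1$, OBDA attains this limit.

*Proof:* See Appendix D. ∎

## V. Capacity Analysis over Fading Channels

Now let the received symbols be $y_i=\sum_kh_{k,i}x_{k,i}+z_i$. The real gains $h_{k,i}$ are independent of the gradients, the noise and the private randomness. They share a fixed marginal law with $\mathbb Eh^2<\infty$ and $\mathbb P[h=0]=0$, and may depend on one another arbitrarily. This includes Rayleigh fading after phase compensation.

The encoders and the decoder may use all the gains, and the power constraint in (1) is averaged over them.

**Theorem 4.** Under Assumptions 1 and 2 with this channel knowledge, the conclusion of Theorem 1 holds for every fixed $\rho>0$. Uncoded aggregation with truncated channel inversion achieves the capacity, with a cutoff that decreases slowly to zero.

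*Proof:* See Appendix E. ∎

**Remark 4 (Effect of power control).** Opportunistic scheduling can make the received power per device grow with $K$. Theorem 4 shows that this does not produce the jump in capacity seen in Theorem 2.

## VI. Concluding Remarks

For many devices with independent zero-mean gradient entries and no feedback, one channel use per parameter is a fundamental cost at every fixed SNR. The layered scheme halves this cost, with an error that vanishes only as the SNR grows.

Several questions remain open. We have not determined the error probability for $R>1$ at fixed SNR, nor its best decay in $K$ for $R=1$. The converses do not cover feedback within a round. The layered scheme also uses the fact that the sums have size $O(\sqrt K)$, which fails for strongly biased votes.

## Appendix

### A. Proof of Theorem 1

With $n=q$ and $x_k=g_k$, the server receives $s+z$. Since $s_i/\sqrt K$ is asymptotically standard normal and $z_i/\sqrt K\to0$ in probability, the error vanishes. The rest of this subsection proves the converse and sets up the framework for the later proofs.

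A *system* is a family of independent pairs $(g_k,x_k)$ with $\mathbb E\|x_k\|^2<\infty$. *Side information* is a family $w=(w_k)$, where each $w_k$ is generated from $x_k$ using independent randomness. Define

$$\mathcal I(w)=\frac1K\sum_kI(x_k;w_k),\qquad C(w)=\frac1K\sum_k\mathbb E\,{\rm Cov}(x_k\mid w_k).$$

For $\epsilon\in(0,1]$, call the system *$\epsilon$-regular* if some $w^0$ satisfies $\mathcal I(w^0)\le\epsilon n$ and ${\rm tr}\,C(w^0)\le n$. A code obeying (1) is $\epsilon$-regular for every $\epsilon$, with $w^0$ constant.

For a set $A$ of devices and $t>0$, put

$$s_A=\sum_{k\in A}g_k,\qquad y_{A,t}=\sum_{k\in A}x_k+z_t,\qquad z_t\sim\mathcal N(0,tI_n).$$

When $A$ contains each device independently with probability $p$, define

$$r(p,t)=\frac{\mathbb E\|\mathbb E[s_A\mid y_{A,t},A]\|^2}{pKq},\qquad F(p,t)=h(y_{A,t}\mid w,A)-h(z_t),$$

where $h(\cdot)$ is differential entropy. Thus $r(p,t)$ is the fraction of the variance of $s_A$ that the received signal explains. It is nonincreasing in $t$. The function $F$ is nonnegative, polynomial in $p$ and continuously differentiable in $t$.

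If $T$ is a square-integrable function of an observation $O$, Assumption 1 and the Donsker–Varadhan inequality give

$$I(g_k;O)\ge\mathbb E\langle T,g_k\rangle-\tfrac12\mathbb E\|T\|^2. \tag{4}$$

The first lemma says that accurate aggregation forces the entropy to grow with the number of devices.

**Lemma 1.** For any side information $w$, any $t>0$ and $pK\ge1$,

$$r(p,t)\le\frac2q\,p\,\partial_pF(p,t)+\sqrt{\frac{8\mathcal I(w)}q}+\frac3{\sqrt{pK}}.$$

*Proof:* Fix $A$ with $|A|=j\ge1$. Put $\hat s=\mathbb E[s_A\mid y_{A,t},w]$ and $V=\mathbb E\|\hat s\|^2$, and let $r_A=V/(jq)\le1$.

For $k\in A$, make $M$ replicas of the experiment. Each replica keeps $(g_k,x_k,w_k)$ and independently redraws the noise and all other devices. Let $T_k$ be the average of the $M$ resulting values of $\hat s$, and let $f_k=\mathbb E[\hat s\mid g_k,x_k,w_k]$.

The devices are independent and $\mathbb E\hat s=0$, so Bessel's inequality gives $\sum_k\mathbb E\|f_k\|^2\le V$. Also $\mathbb E\|T_k\|^2\le\mathbb E\|f_k\|^2+V/M$. Therefore

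$$\sum_{k\in A}\mathbb E\langle T_k,g_k\rangle=V,\qquad\sum_{k\in A}\mathbb E\|T_k\|^2\le V\Big(1+\frac jM\Big).$$

The replicas are conditionally independent given $(x_k,w_k)$. Their observations together thus carry at most $I(x_k;w_k)+M\,I(x_k;y_{A,t}\mid w)$ nats about $g_k$. Apply (4) to $MT_k/(M+j)$, sum over $k$, and divide by $M$:

$$\frac{q\,r_A}{2(1+M/j)}\le\sum_{k\in A}I(x_k;y_{A,t}\mid w)+\frac1M\sum_{k\in A}I(x_k;w_k).$$

Taking $M=\lceil\theta j\rceil$ with $\theta>0$ yields

$$r_A\le\frac2q\sum_{k\in A}I(x_k;y_{A,t}\mid w)+\frac2{\theta qj}\sum_{k\in A}I(x_k;w_k)+\theta+\frac1j.$$

Now average over $A$, with $r_\emptyset=0$. Since

$$I(x_k;y_{A,t}\mid w)=h(y_{A,t}\mid w)-h(y_{A\setminus k,t}\mid w),$$

the first sum has mean $p\,\partial_pF$. The second term has mean at most $2\mathcal I(w)/(\theta q)$. Moreover, $\mathbb E[1/|A|;A\ne\emptyset]\le2/(pK)$ and

$$r(p,t)\le\mathbb E\Big[\frac{|A|}{pK}\,r_A\Big]\le\mathbb Er_A+\frac1{\sqrt{pK}}.$$

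Optimizing over $\theta$ proves the lemma. ∎

The second lemma limits this growth. Write $\log^+x=\max(\log x,0)$.

**Lemma 2 (Entropy growth).** Every $\epsilon$-regular system has side information $w$ with $\mathcal I(w)\le3\epsilon n$ such that

$$F(Lp,t)-F(p,t)\le\frac n2\Big(\log L+\log^+\frac1t+\frac{40}\epsilon\Big)$$

for all $t>0$, $L>1$ and $L^3/K\le p\le1/L$.

*Proof:* See Appendix B. ∎

Combine the two lemmas with the mean value theorem in the variable $\log p$. Under the conditions of Lemma 2, there is $p'\in[p,Lp]$ with

$$r(p',t)\le\frac nq\Big(1+\frac{\log^+(1/t)+40/\epsilon}{\log L}\Big)+5\sqrt{\frac{\epsilon n}q}+\frac3{\sqrt{pK}}. \tag{5}$$

The following lemma contains the converse of Theorem 1.

**Lemma 3.** Fix $\rho>0$, $R>1$ and $\epsilon>0$ with $5\sqrt\epsilon<1-1/R$. No sequence of $\epsilon$-regular systems with $K\to\infty$, $q\ge Rn$ and noise variance $1/\rho$ has $P^{\sf err}\to0$.

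*Proof:* Suppose that $P^{\sf err}\to0$, and put $t=1/\rho$. We first show that $r(1/2,t)\to1$.

Draw $A$ with $p=1/2$ and draw a uniform coordinate $i$. Let $S=s_{A,i}/\sqrt K$ and $\Theta=s_{A^c,i}/\sqrt K$. Let $S'$ be a conditionally independent copy of $S$ given $(y_{A,t},A,i)$.

The decoder sees $y_{A,t}+\sum_{k\notin A}x_k$. Hence each of the events $v_i(S+\Theta)<0$ and $v_i(S'+\Theta)<0$ has probability $P^{\sf err}$. One of them occurs whenever $-\Theta$ lies strictly between $S$ and $S'$.

Given $(A,i)$, the variable $\Theta$ is independent of $(S,S')$. Its distribution function tends uniformly, in probability, to that of $\mathcal N(0,1/2)$. Thus

$$\mathbb E\big|\Phi(\sqrt2S)-\Phi(\sqrt2S')\big|\le2P^{\sf err}+o(1).$$

The fourth moments of $S$ and $S'$ are bounded. It follows that $S-S'\to0$ in probability and in mean square. Therefore

$$\Delta:=1-r(1/2,t)=\mathbb E(S-S')^2\to0.$$

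The minimum mean squared error of $s_A$ given $y_{A,t}$ cannot increase when devices are removed from $A$, because removing them is equivalent to revealing their gradients and codewords. Consequently $p(1-r(p,t))\le\Delta/2$ for $p\le1/2$. In particular, $r(p,t)\ge1-L\Delta$ on $[1/(2L),1/2]$.

Apply (5) with $p=1/(2L)$ and let $K\to\infty$:

$$1\le\frac1R\Big(1+\frac{\log^+\rho+40/\epsilon}{\log L}\Big)+5\sqrt\epsilon.$$

This is false for large $L$. ∎

### B. Proof of Lemma 2

It suffices to treat $t\ge1$. Indeed, for $t<1$ we have

$$F(\cdot,1)\le F(\cdot,t)\le F(\cdot,1)+\frac n2\log\frac1t.$$

*Step 1: Choice of the side information.* Among all side information that includes $w^0$, choose $w$ within $\frac n2\min(\epsilon,1/K)$ of the infimum of

$$\mathcal I(w)+\epsilon\,{\rm tr}\,C(w)^{1/4}. \tag{6}$$

Write $C=C(w)$ and $C_k=\mathbb E\,{\rm Cov}(x_k\mid w_k)$. Concavity gives ${\rm tr}\,C(w^0)^{1/4}\le n$, so $\mathcal I(w)\le3\epsilon n$. Since $w$ includes $w^0$, we also have ${\rm tr}\,C\le n$.

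*Step 2: Reduction to Fisher information.* Put $j=pK$, so that $L^3\le j$ and $Lj\le K$. For $0\le b\le Lj$, let

$$\Sigma=tI+bC,\qquad Y=\sum_{k\in A}x_k+Z,\qquad Z\sim\mathcal N(0,\Sigma),$$

where $A$ is drawn with probability $p$. Let $J_b$ be the Fisher information matrix of $Y$ given $(w,A)$, averaged over $(w,A)$. By de Bruijn's identity,

$$\frac d{db}h(Y\mid w,A)=\frac12{\rm tr}(CJ_b).$$

At $b=Lj$, this entropy is at least $h(Z)=\frac12\log\det\big(2\pi e(tI+LjC)\big)$. If $A'$ is drawn with probability $Lp$, the mean conditional covariance of $y_{A',t}$ given $(w,A')$ is exactly $tI+LjC$. The same Gaussian entropy is therefore an upper bound on $h(y_{A',t}\mid w,A')$. Hence

$$F(Lp,t)-F(p,t)\le\frac12\int_0^{Lj}{\rm tr}(CJ_b)\,db. \tag{7}$$

Since $J_b\preceq\Sigma^{-1}\preceq I$, the range $b\le1$ contributes at most $n$ to the integral. From now on fix $1<b\le Lj$ and put $\tau=\sqrt b$.

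*Step 3: A further weak observation removes little variance.* Let $w_k'$ consist of $w_k$ and an observation of $x_k$ in independent $\mathcal N(0,\Sigma/\tau)$ noise. Put

$$H_k=\mathbb E\,{\rm Cov}(x_k\mid w_k'),\qquad\delta_k={\rm tr}\big(\Sigma^{-1}(C_k-H_k)\big),$$

and let $H$ and $\delta$ be their averages over $k$. The Gaussian channel bound gives

$$\mathcal I(w')-\mathcal I(w)\le\frac\tau2{\rm tr}(\Sigma^{-1}C)\le\frac n{2\sqrt b}.$$

Because $w$ nearly minimizes (6) and $b\le K$,

$$\epsilon\big({\rm tr}\,C^{1/4}-{\rm tr}\,H^{1/4}\big)\le\frac n{\sqrt b}.$$

For $0<\kappa\le1/b$ we have $(C+\kappa I)^{-3/4}\succeq b^{3/4}\Sigma^{-1}$, as can be checked in an eigenbasis of $C$. The map $X\mapsto{\rm tr}\,X^{1/4}$ is concave and $C-H\succeq0$. Hence

$${\rm tr}(C+\kappa I)^{1/4}-{\rm tr}(H+\kappa I)^{1/4}\ge\tfrac14{\rm tr}\big((C+\kappa I)^{-3/4}(C-H)\big)\ge\tfrac14b^{3/4}\delta.$$

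Letting $\kappa\to0$ yields

$$\delta\le\frac{4n}\epsilon\,b^{-5/4}. \tag{8}$$

*Step 4: The devices respond almost linearly to the common noise.* Let $\xi_k=x_k+Z_k$, with independent $Z_k\sim\mathcal N(0,\Sigma/(\tau-1))$. Define

$$\phi_k=\mathbb E[x_k\mid w_k,\xi_k,x_k+Z]-\mathbb E[x_k\mid w_k].$$

The two Gaussian observations have the sufficient statistic $x_k+\tilde Z_k$, where

$$\tilde Z_k=\frac{Z+(\tau-1)Z_k}\tau\sim\mathcal N(0,\Sigma/\tau).$$

Writing $\|X\|_*^2=\mathbb E[X^T\Sigma^{-1}X]$, we therefore have $\mathbb E\phi_k=0$ and $\|\phi_k\|_*^2=\delta_k$.

The error $e_k=x_k-\mathbb E[x_k\mid w_k,\xi_k,x_k+Z]$ is orthogonal to $x_k+Z$, and $Z$ is independent of $(x_k,w_k)$. Thus

$$\mathbb E[\phi_kZ^T]=-\mathbb E[e_kZ^T]=\mathbb E[e_kx_k^T]=H_k.$$

The linear Hermite component of $\mathbb E[\phi_k\mid Z]$ is consequently $H_k\Sigma^{-1}Z$.

After whitening, $Z$ and $\tilde Z_k$ are standard Gaussian vectors with correlation $\tau^{-1/2}$. The function $\mathbb E[\phi_k\mid Z]$ is obtained from $\mathbb E[\phi_k\mid\tilde Z_k]$ by multiplying each Hermite component of degree $\ell$ by $\tau^{-\ell/2}$. Bounding the components with $\ell\ge2$ gives

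$$\big\|\mathbb E[\phi_k\mid Z]-H_k\Sigma^{-1}Z\big\|_*\le\frac{\sqrt{\delta_k}}\tau.$$

Given $Z$, the vectors $1_{\{k\in A\}}\phi_k$ are independent. Their sum thus differs from its conditional mean by at most $(p\sum_k\delta_k)^{1/2}=\sqrt{j\delta}$ in the norm $\|\cdot\|_*$. Since $p\sum_k\sqrt{\delta_k}\le j\sqrt\delta$, we obtain

$$\sum_{k\in A}\phi_k=jH\Sigma^{-1}Z+E,\qquad\|E\|_*\le\frac{j\sqrt\delta}\tau+\sqrt{j\delta}. \tag{9}$$

*Step 5: The Fisher information bound.* Let $\psi=\Sigma^{-1}\mathbb E[Z\mid Y,w,\xi,A]$ and $J=\mathbb E[\psi\psi^T]$. The vector $-\psi$ is the score of $Y$ given $(w,\xi,A)$. Conditional Jensen's inequality gives $J_b\preceq J\preceq\Sigma^{-1}$. Integration by parts gives

$$n=\mathbb E\Big\langle\psi,\;Y-\sum_{k\in A}\mathbb E[x_k\mid w_k]\Big\rangle.$$

For $k\in A$, the vector $\psi$ is determined by $A$, $w$, $\xi$, $x_k+Z$ and the other codewords. Given these variables, the mean of $x_k-\mathbb E[x_k\mid w_k]$ is $\phi_k$. Using (9), we get

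$$n=\mathbb E\Big\langle\psi,\;Z+\sum_{k\in A}\phi_k\Big\rangle={\rm tr}\big((\Sigma+jH)J\big)+\mathbb E\langle\psi,E\rangle.$$

Since ${\rm tr}(\Sigma J)\le n$, we have $|\mathbb E\langle\psi,E\rangle|\le\sqrt n\,\|E\|_*$. Also $\Sigma\succeq bC$ and ${\rm tr}((C-H)J)\le\delta$. Therefore

$${\rm tr}(CJ_b)\le{\rm tr}(CJ)\le\frac n{j+b}+\delta+\sqrt{n\delta}\Big(\frac1{\sqrt b}+\frac1{\sqrt j}\Big).$$

Insert (8) and integrate over $b$:

$$\frac1n\int_0^{Lj}{\rm tr}(CJ_b)\,db\le1+\log(1+L)+\frac{16}\epsilon+\frac{16}{\sqrt\epsilon}+\frac{16}{3\sqrt\epsilon}\,L^{3/8}j^{-1/8}.$$

As $j\ge L^3$ and $\epsilon\le1$, the right side is at most $\log L+40/\epsilon$. Together with (7), this proves the lemma. ∎

### C. Proof of Theorem 2

The converse needs a sharp relation between vote errors and explained variance.

**Lemma 4.** There is a bounded nondecreasing function $\omega$, with $\omega(x)\to0$ as $x\to0$, that has the following property. Partition the devices into groups $A_l$, and let $O_l$ be observations such that the pairs $((g_k)_{k\in A_l},O_l)$ are independent. Put

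$$r_i=\frac1K\sum_l\mathbb E\big(\mathbb E[s_{A_l,i}\mid O_l]\big)^2,\qquad\chi=\sum_l\frac{|A_l|^2}{K^2}.$$

Then every decision $v_i$ based on the $O_l$ satisfies $\mathbb P[v_is_i<0]\ge{\sf e}(r_i)-\omega(\chi)$.

*Proof:* By compactness, it suffices to consider a sequence of instances with $\chi\to0$ and $r_i\to r$. We must show that the limit inferior of the error is at least ${\sf e}(r)$. This is trivial if $r=1$, so let $r<1$.

Write $s_{A_l,i}/\sqrt K=B_l+D_l$, where $B_l$ is the conditional mean given $O_l$. Since $\mathbb Es_{A_l,i}^4=O(|A_l|^2)$, we have

$$\sum_l\big(\mathbb EB_l^4+\mathbb ED_l^4\big)=O(\chi).$$

Hence $B=\sum_lB_l$ converges in law to $\mathcal N(0,r)$.

Given all the observations, the $D_l$ are independent and centered. Their total conditional variance has mean $1-r_i$ and variance $O(\chi)$, and the sum of their conditional fourth moments tends to zero in probability. By Lyapunov's theorem, the conditional distribution function of $\sum_lD_l$ tends uniformly, in probability, to that of $\mathcal N(0,1-r)$.

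The best conditional error is therefore $\Phi(-|B|/\sqrt{1-r})$, up to a term that vanishes in probability. Its mean tends to ${\sf e}(r)$. ∎

*Converse.* Given $p$, assign each device independently to one of $\lfloor1/p\rfloor$ groups, each with probability $p$, or else to a remainder group. Give the server the gradients and codewords of the remainder group. For each other group, give it the sum of the codewords in independent noise of variance $p/\rho$. From these observations the server can simulate $y$.

Averaged over the partition and the coordinate, $r_i$ is at most $r(p,p/\rho)+p$. Also $\mathbb E\chi\le p+1/K$. Lemma 4 and Jensen's inequality give

$$P^{\sf err}\ge\bar{\sf e}\big(r(p,p/\rho)+p\big)-o(1), \tag{10}$$

where $o(1)$ vanishes as $p+1/K\to0$, uniformly over codes.

In case 1, fix $\epsilon$, $L$ and $p\le1/L$. For large $K$ we have $t=p/\rho\ge1$. Take $p'$ from (5), and note that $r(p',p'/\rho)\le r(p',t)$. Apply (10) at $p'$, and then let $K\to\infty$, $p\to0$, $L\to\infty$ and $\epsilon\to0$, in this order. The result is $\liminf P^*\ge\bar{\sf e}(1/R)$.

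In case 2, use no side information and put $\Psi(p)=F(p,p/\rho)$. The power constraint gives $0\le\Psi\le\frac n2\log(1+K\rho)$. Since $h(y_{A,t}\mid A)$ increases with $t$, we have $t\,\partial_tF\ge-n/2$. Therefore

$$p\,(\partial_pF)(p,p/\rho)\le\frac n2+p\Psi'(p).$$

Fix $\theta\in(0,1/2)$. By the mean value theorem and Lemma 1, some $p\in[K^{-1+\theta},K^{-\theta}]$ satisfies

$$r(p,p/\rho)\le\frac1R\Big(1+\frac{\log(1+K\rho)}{(1-2\theta)\log K}\Big)+3K^{-\theta/2}.$$

Substitute this into (10), and let $K\to\infty$ and then $\theta\to0$. The result is $\liminf P^*\ge\bar{\sf e}((2+\alpha)/R)$.

*Achievability.* Keep all dimensions fixed while $K\to\infty$. In case 1, uncoded aggregation with $d\le n$ gives $(\hat u-Us)/\sqrt K\to0$ in probability.

In case 2, use layered aggregation. Take $d_1=n$ if $\alpha=0$, and $n\le d_1<(1+\alpha)n$ otherwise. For fixed $\eta$, the vector $m=\sum_k(a_k-\mathbb Ea_k)$ has norm at most $\Lambda\sqrt K$ with probability $1-O(\Lambda^{-2})$.

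By (3), the received points belonging to two candidates for $m$ are separated by at least a constant times $K^{-(d_1-n)/(2n)}$. The second layer and the noise together have size $O(\rho^{-1/2})$ in probability, which is of smaller order. So $\hat m=m$ with probability $1-O(\Lambda^{-2})-o(1)$.

On this event, the first part of $(\hat u-Us)/\sqrt K$ equals a normalized sum of centered rounding errors, whose variance is at most $\eta^2/4$ per entry. The second part equals $\sqrt\rho\,z/(c\Lambda)$. Letting $\Lambda\to\infty$ and then $\eta\to0$ makes both negligible.

In both cases, $Us$ is thus recovered with negligible relative error for ratios $d/n$ arbitrarily close to $C^*$. Let $r_i$ be the $i$-th diagonal entry of the projection $U^TU$. The correlation of $(U^TUs)_i$ with $s_i$ is $\sqrt{r_i}$. If $r_i>0$, the central limit theorem shows that the error at coordinate $i$ tends to ${\sf e}(r_i)$.

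By the Schur–Horn theorem [13], every vector in $[0,1]^q$ with integer sum $d$ is the diagonal of an orthogonal projection of rank $d$. Take $n$ large, $q=\lceil Rn\rceil$ and $d/q$ close to $\min(1,C^*/R)$. The $r_i>0$ can then be chosen so that the average of ${\sf e}(r_i)$ is arbitrarily close to $\bar{\sf e}(C^*/R)$. ∎

### D. Proof of Theorem 3

For achievability, take $R\le q/n\le1$ and send $\sqrt{n/q}\,g_k$ padded with zeros. By the central limit theorem, the error tends to $\frac1\pi\arctan\sqrt{q/(n\gamma)}$. Now let $q/n\to R$.

For the converse, partition the devices into groups with sizes between $\sqrt K$ and $3\sqrt K$. For a group $A$ of size $j$, give the server $y_{A,t}$ with $t=j/(K\rho)$ and independent noise. These observations add up to a copy of $y$.

Within this group, put $\hat s_i=\mathbb E[s_{A,i}\mid y_{A,t}]$ and $r=r_{A,i}=\mathbb E\hat s_i^2/j$. Define

$$T_{k,i}=\hat s_i-r\,(s_{A,i}-g_{k,i}).$$

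The variable $\hat s_i-rs_{A,i}$ is orthogonal to $s_{A,i}$ and has variance $jr(1-r)$. Hence

$$\sum_{k\in A}\mathbb E[T_{k,i}g_{k,i}]=jr,\qquad\sum_{k\in A}\mathbb ET_{k,i}^2=j^2r(1-r)+jr^2.$$

Each $T_{k,i}$ is a function of $y_{A,t}$ and the gradients of the devices other than $k$. These carry at most $I(x_k;x_k+z_t)\le\mathbb E\|x_k\|^2/(2t)$ nats about $g_k$. Apply (4) to the vector $(\lambda_iT_{k,i})_i$, sum over $k\in A$, and optimize each $\lambda_i$. This gives

$$\sum_i\sigma(r_{A,i})\le\frac{K\rho}j\sum_{k\in A}\mathbb E\|x_k\|^2,\qquad\text{where }\sigma(r)=\frac r{1-r+K^{-1/2}}.$$

Average over the groups with weights $j/K$. Since $\sigma$ is convex, the numbers $r_i$ of Lemma 4 satisfy $\frac1q\sum_i\sigma(r_i)\le K\rho/R$.

With $\sigma_i=\sigma(r_i)$, we have $r_i\le\sigma_i/(1+\sigma_i)+K^{-1/2}$. Uniform continuity of ${\sf e}$ gives

$${\sf e}(r_i)\ge\frac1\pi\arctan\sigma_i^{-1/2}-o(1).$$

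The function $x\mapsto\arctan x^{-1/2}$ is convex and decreasing. Lemma 4 and Jensen's inequality complete the proof. ∎

### E. Proof of Theorem 4

For achievability, take $n=q$ and a cutoff $h_1>0$. Send $x_{k,i}=h_1g_{k,i}/h_{k,i}$ when $|h_{k,i}|\ge h_1$, and zero otherwise. The power constraint holds, and

$$\frac1K\,\mathbb E\Big(\frac{y_i}{h_1}-s_i\Big)^2=\mathbb P[|h|<h_1]+\frac1{K\rho h_1^2}.$$

This tends to zero for $h_1=K^{-1/4}$, so the error probability vanishes.

For the converse, suppose that $P^{\sf err}\to0$ along a sequence of codes with rate at least $R>1$. Choose $\epsilon$ as in Lemma 3. Conditionally on the gains, the vectors $\tilde x_k=(h_{k,i}x_{k,i})_i$ form a system. Let $P_{k,i}$ be the conditional mean of $x_{k,i}^2$.

Fix a threshold $h_0$. Let $w_k^0$ reveal $\tilde x_{k,i}$ in independent unit-variance Gaussian noise at exactly those positions where $|h_{k,i}|>h_0$. Such a position contributes at most

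$$\tfrac12\log(1+h_{k,i}^2P_{k,i})\le|h_{k,i}|\sqrt{P_{k,i}}$$

to the mutual information, and at most one to the trace of the mean conditional covariance. Any other position contributes at most $h_0^2P_{k,i}$ to that trace. Averaging over the gains and using the Cauchy–Schwarz inequality,

$$\mathbb E\,\mathcal I(w^0)\le n\sqrt{\mathbb E[h^2;\,|h|>h_0]},\qquad\mathbb E\,{\rm tr}\,C(w^0)\le(h_0^2+1)n.$$

Choose $h_0$ so that the first bound is at most $\epsilon n/4$. By Markov's inequality, with probability at least $1/2$ the gains satisfy

$$\mathcal I(w^0)\le\epsilon n\qquad\text{and}\qquad{\rm tr}\,C(w^0)\le4(h_0^2+1)n.$$

Some such realization has conditional error probability at most $2P^{\sf err}$. Fix it and divide all signals by $2\sqrt{h_0^2+1}$. We obtain $\epsilon$-regular systems with vanishing error at the fixed SNR $4(h_0^2+1)\rho$, which contradicts Lemma 3. ∎
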